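\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}

\title{How Dimension Sets the Overfitting Time of (S)GD\\ in the Smooth Interpolation Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long gradient descent (GD) and multi-pass SGD can train on $n$ examples before their last iterate overfits, when the losses are convex, $\beta$-smooth and share a minimizer in $\R^d$. Algorithmic stability rules out overfitting until the horizon $\beta\eta T$ reaches $n^2$, and uniform convergence gives nothing once $d\ge n$. We prove that for all $d\ge n\,\mathrm{polylog}(n)$ the worst-case overfitting time is
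$\widetilde\Theta(n^2+n^5/d^2)$.
This holds for GD with any stepsize $\eta\le1/\beta$, and for SGD with $\beta\eta$ below a small constant. A model with $\widetilde O(n)$ parameters can therefore be trained for about $n^2$ epochs, where stability allows $n$, and the stability prediction becomes correct only at $d\approx n^{3/2}$. The same critical dimension appears for SGD with the greedy stepsize $\eta=1/\beta$ and for regularized risk minimization with Lipschitz losses. The generalization bounds come from a new argument, which averages independent training runs and then resamples the runs given their average.
\end{abstract}

\section{Introduction}

We consider the problem of minimizing a population risk
\[
F(x)=\E_{z\sim\mathcal Z}[f(x;z)],\qquad x\in\R^d,
\]
in the \emph{smooth interpolation regime}: each $f(\cdot;z)$ is convex and $\beta$-smooth, and one point $x^\star$ minimizes all of them. The learner holds an i.i.d.\ sample $S=(z_1,\dots,z_n)$ with empirical risk $F_S=\frac1n\sum_i f(\cdot;z_i)$. It runs $T$ steps of
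\[
\text{GD: } x_{t+1}=x_t-\eta\nabla F_S(x_t)
\qquad\text{or}\qquad
\text{SGD: } x_{t+1}=x_t-\eta\nabla f(x_t;z_{i_t}),
\]
where the $i_t$ are independent and uniform in $[n]$, and returns the last iterate. We call $\tau=\beta\eta T$ the \emph{horizon}.

The optimization side of this problem is now well understood. \citet{attia2025} showed that the last iterate of SGD converges at rate $\widetilde O(1/T)$ with $\eta=1/(\beta\log T)$, and \citet{sk2026} extended this rate to all constant stepsizes. A main motivation for these results is that overparameterized models are trained until they interpolate their data \citep{ma2018}. Such training takes many passes over the sample, and then the convergence rates describe only the training loss. What one wants to know is how long the population risk stays small.

Two tools address this question. Uniform convergence bounds the excess risk by $\widetilde O(d/n)$ plus the training error, so it excludes overparameterized models. Algorithmic stability gives $O(1/\tau+\tau/n^2)$ in any dimension \citep{lei2020,niko2023}, so it stops at $\tau\approx n^2$. To our knowledge, no bound for general smooth convex losses is informative when $d\ge n$ and $\tau\ge n^2$. \citet{zhang2023} conjectured that overfitting never occurs.

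We determine the horizon at which it does occur, up to logarithmic factors. Although uniform convergence has already failed, the dimension keeps limiting overfitting in the whole range $n\lesssim d\lesssim n^{3/2}$. Across this range the overfitting time falls from $n^3$ to $n^2$.

\begin{table}[t]
\centering\small
\caption{\textbf{Worst-case overfitting time in the smooth interpolation regime.} Each entry concerns the first horizon $\tau\ge n$ at which the excess risk can be of order $\beta\norm{x_1-x^\star}^2$. Constants and logarithmic factors are suppressed, and $c$ is a small constant.}
\label{tab:main}
\vspace{1mm}
\begin{tabular}{llll}
\toprule
\textsc{dimension}&\textsc{reference}&\textsc{method}&\textsc{overfitting time}\\
\midrule
$d\ll n$& uniform convergence & GD, SGD & $\infty$\\
any & \citet{lei2020,niko2023} & GD, SGD & at least $n^2$\\
\midrule
$d\gtrsim n$&\textbf{This paper}& GD; SGD with $\eta\le c/\beta$ & $n^2+n^5/d^2$\\
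$d\gtrsim n$&\textbf{This paper}& SGD with $\eta=1/\beta$ & at least $n^2+n^3/d^{2/3}$,\\
&&& at most $n^2+n^5/d^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of contributions}

Our results, compared with earlier work in Table~\ref{tab:main}, are the following.
\begin{enumerate}[label=(\roman*)]
\item For $d,\tau\ge n$, the last iterate of GD has excess risk $\widetilde O((\tau d^2/n^5)^{1/4})$. The same holds for SGD with an additional $O(\beta\eta)$ term, which vanishes for the tuned stepsize of \citet{attia2025}.
\item For every $d\ge n\,\mathrm{polylog}(n)$ we construct a problem on which both methods have constant excess risk from horizon $\widetilde O(n^2+n^5/d^2)$ onward. Together with (i) and the stability bound, this determines the overfitting time. It also shows that the conjecture of \citet{zhang2023} fails in all these dimensions.
\item For every stepsize up to $1/\beta$, SGD outlasts the stability prediction by a polynomial factor whenever $d$ is polynomially smaller than $n^{3/2}$. We find the same critical dimension for regularized empirical risk minimization (ERM) with Lipschitz losses, assuming neither smoothness nor interpolation. This addresses a question of \citet{burla2026}.
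\end{enumerate}

\paragraph{Open problems.}
For SGD with $\eta=1/\beta$ we locate the critical dimension, but not the exact overfitting time below it. We also do not determine the whole risk curve: our bounds match at constant risk, and we do not claim that the exponent $1/4$ in (i) is optimal. Finally, our results leave a polylogarithmic window of dimensions around $d=n$.

\subsection{Related work}

\paragraph{Stability.}
Stability bounds go back to \citet{bousquet2002}, and were developed for SGD by \citet{hardt2016}. Their low-noise versions are due to \citet{lei2020} and \citet{niko2023}. \citet{zhang2023} proved matching lower bounds for $\tau=O(n)$. They supported their conjecture for longer horizons with the cases of one-dimensional losses and linear regression.

\paragraph{Dimension in stochastic convex optimization.}
Some empirical minimizers overfit in exponential dimension \citep{shalev2010}, and even in linear dimension \citep{feldman2016}. For non-smooth losses, the lower bounds for GD were likewise brought from exponential dimension \citep{amir2021} down to quadratic \citep{ssk2025} and linear \citep{livni2024}. This suggests that linear dimension always suffices for worst-case behavior. We show that for the overfitting time it does not.

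The closest work to our construction is that of \citet{burla2026}. They give non-smooth losses in linear dimension for which every $O(n^{-3/2})$-approximate ERM overfits, by linking coordinates that record the sample to a codeword in the style of \citet{feldman2016}. We follow this plan, and use the extra dimensions to make the link more rigid. Random restrictions at several scales, which we use for this purpose, are familiar from nearest-neighbor search \citep{kor2000}.

\paragraph{Information-theoretic bounds.}
We use the supersample of \citet{steinke2020} and a decoupling inequality in the spirit of \citet{xu2017}. Those works measure the information that the output holds about the sample, which gives nothing here. We measure the information between two auxiliary runs. The underlying count, that a sum of vectors in low dimension cannot identify many summands, is reminiscent of Euclidean superimposed codes \citep{ericson1988}.

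\section{The overfitting time in overparameterized regimes}

This section states the main results and then explains the ideas behind them.

\paragraph{Problem setup.}
An \emph{instance} consists of a distribution $\mathcal Z$, convex $\beta$-smooth losses $f(\cdot;z)\colon\R^d\to\R$ with a common minimizer $x^\star$, and an initialization with $\norm{x_1-x^\star}\le D$. The stepsize always satisfies $0<\eta\le1/\beta$. We measure the normalized excess risk
\[
\cR=\frac{\E[F(x_{T+1})-F(x^\star)]}{\beta D^2},
\]
which never exceeds $1/2$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Main results}

\begin{theorem}[generalization beyond stability]\label{thm:upper}
Let $d\ge n\ge4$ and $\tau\ge n$. On every instance, GD satisfies
\[
\cR\le C\min\Bigl\{\frac{\tau}{n^2},\ \Bigl(\frac{\tau d^2}{n^5}\Bigr)^{1/4}\log^2n\Bigr\}.
\]
SGD satisfies the same bound with an additional term $2\beta\eta$.
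\end{theorem}

The first term in the minimum is the known stability bound, and the second is new. The next theorem shows that overfitting can begin as soon as both become vacuous.

\begin{theorem}[overfitting]\label{thm:lower}
Let $n\ge C$ and $d\ge Cn\log^6n$. There is an instance in $\R^d$ on which both GD and SGD have $\cR\ge2^{-11}$, for all $\eta$ and $T$ such that
\[
\tau\ge C\Bigl(n^2+\frac{n^5}{d^2}\Bigr)\log^{14}n .
\]
\end{theorem}

For a given method and stepsize, let $\tau_\varepsilon(n,d)$ be the first horizon $\tau\ge n$ at which some instance in $\R^d$ has $\cR\ge\varepsilon$. The two theorems combine as follows.

\begin{corollary}
Fix $\varepsilon\in(0,2^{-11}]$ and let $d\ge Cn\log^6n$. For GD with any $\eta\le1/\beta$, and for SGD with any $\eta\le\varepsilon/(4\beta)$,
\[
\tau_\varepsilon(n,d)=\widetilde\Theta\bigl(n^2+n^5/d^2\bigr).
\]
\end{corollary}

\subsection{Proof outline}

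We take $\beta=D=1$ and ignore logarithms. Complete proofs are in Section~\ref{sec:proofs}.

\paragraph{Starting point: stability through tangents.}
Let $x$ and $x'$ be the iterates of two runs whose samples differ in one example, and let $z'$ be the example seen only by the second run. One step increases $\norm{x-x'}^2$ by at most about $(\eta/n)A$, where $A$ is the value at $x$ of the tangent plane to $f(\cdot;z')$ at $x'$. Overfitting therefore requires $A\gtrsim n/\tau$. The usual analysis bounds $A$ by the slope of the tangent, which is about $\tau^{-1/2}$.

\paragraph{Step (i): tangents are small on independent runs.}
The tangent lies below $f(\cdot;z')$, so it is nearly nonpositive at the iterate of any run that has seen $z'$. A fixed family of affine functions can hardly distinguish seen from unseen examples. Since the tangents also average to about zero, their absolute value at an \emph{independent} run is only $\delta\approx(n\tau)^{-1/2}$.

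\paragraph{Step (ii): superposition.}
To pass from independent runs to $x$ itself, we add $k-1$ independent iterates to $x$ and draw $k$ new runs with nearly the same sum. If $A\gg k\delta$, the tangent must be large on some of the new runs. The sum carries only $d$ bits, so each new run shares only $d/k^2$ bits with the original one. This bounds $A$, truncated at any level $v$, by $k\delta+vd/(kn)$.

\paragraph{Step (iii): truncation.}
GD moves at speed $1/\tau$, so values of $A$ above $v\approx n/\tau$ do not separate the runs any faster. Summing over time gives $\E\norm{x-x'}^2\lesssim k\sqrt{\tau/n^3}+d/(kn)$, and it remains to optimize $k$.

\paragraph{Step (iv): the construction.}
Each sample $S$ is assigned a vector $p_S$, and the loss of $z$ is half the squared distance to the cone generated by the $p_S$ with $z\in S$. Small training loss forces the iterate onto the ray of $p_S$, provided that short linear functionals detect the removal of even one example. We build these functionals from random hash vectors placed in up to $\sqrt n$ orthogonal buckets. The buckets limit how many hashing errors can add up.

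\section{Extensions and implications}

\subsection{SGD with the greedy stepsize}

The term $2\beta\eta$ in Theorem~\ref{thm:upper} makes it uninformative for SGD with $\eta=1/\beta$. The following bound covers all stepsizes, with a weaker exponent.

\begin{theorem}\label{thm:greedy}
Let $\tau\ge n\ge4$. On every instance, SGD satisfies
\[
\cR\le\frac{8}{\sqrt\tau}+C\min\Bigl\{\frac{\tau}{n^2},\ \sqrt{\frac{\tau}{n^3}}\,(d\log\tau)^{1/3}\Bigr\}.
\]
\end{theorem}

Together with Theorem~\ref{thm:lower}, this shows that for every stepsize the overfitting time is $\widetilde O(n^2)$ if and only if $d=\widetilde\Omega(n^{3/2})$.

\subsection{Random projections and continual learning with replay}

Projecting onto a closed convex set $K$ is a gradient step with $\eta=1$ on the $1$-smooth loss $\frac12\dist(\cdot,K)^2$. This covers the block Kaczmarz method and realizable continual linear regression and classification \citep[see][]{attia2025}. Suppose that $n$ tasks are drawn from a jointly realizable population and then replayed in random order. Theorem~\ref{thm:greedy} bounds the expected squared distance to the solution set of an \emph{unseen} task. For $d=\widetilde O(n)$ it stays small for about $n^{7/3}$ projections. With under-relaxed projections, Theorem~\ref{thm:upper} extends this to horizon about $n^3$. The instance in Theorem~\ref{thm:lower} consists of projections onto polyhedral cones, so the latter horizon is optimal for general convex sets.

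\subsection{Regularized ERM with Lipschitz losses}

Let each $f(\cdot;z)$ be convex and $1$-Lipschitz on $\R^d$, with no further assumption. Let $x_S$ minimize $F_S(x)+\frac\lambda2\norm x^2$ over the unit ball. Its expected generalization gap is $O(1/(\lambda n))$ \citep{bousquet2002}. \citet{burla2026} obtained constant error at strong convexity $\lambda=n^{-3/2}$ in linear dimension, and asked whether the classical bound is tight. At the level of constant error, the answer depends on the dimension.

\begin{theorem}\label{thm:erm}
For $d\ge n\ge2$ and $\lambda>0$,
\[
\E[F(x_S)-F_S(x_S)]\le\frac{C}{\sqrt{\lambda n}}\Bigl(\frac{d\log n}{n^{3/2}}\Bigr)^{1/4}.
\]
Conversely, if $n\ge C$, $d\ge Cn\log^6n$ and $\lambda\le\min\{1/n,d/n^{5/2}\}/(C\log^7n)$, then the left-hand side is at least $1/100$ for some such problem.
\end{theorem}

Thus a constant gap at $\lambda=\widetilde\Omega(1/n)$ is possible if and only if $d=\widetilde\Omega(n^{3/2})$. The proof is in Appendix~\ref{app:erm}.

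\section{Proofs}\label{sec:proofs}

Let $\B$ be the closed unit ball of $\R^d$. Write $t_\pm=\max\{\pm t,0\}$ and $[t]_v=\min\{v,t_+\}$. The function $[\cdot]_v$ is nondecreasing, $1$-Lipschitz and subadditive. Mutual information is denoted by $I$ and measured in nats.

\subsection{The superposition inequality}\label{sec:super}

This subsection does not refer to any algorithm. Let $\omega=(\sigma,\xi)$, where $\sigma$ is uniform in $\{\pm1\}^n$ and $\xi$ is an independent variable with finite range. Suppose we are given points $y(\omega)\in\B$, numbers $b_i(\omega)\ge0$, and affine functions $\ell_{\omega,i}\colon\R^d\to\R$ with $\norm{\nabla\ell_{\omega,i}}\le1$, for $i\in[n]$. We assume that, for all $\omega=(\sigma,\xi)$ and $\omega'=(\sigma',\xi')$,
\begin{equation}\label{eq:valid}
\ell_{\omega,i}(y(\omega'))\le b_i(\omega')\qquad\text{whenever }\sigma'_i=-\sigma_i .
\end{equation}
Inside expectations, a free index $i$ is uniform in $[n]$ and independent of everything else. With $\omega'$ an independent copy of $\omega$, define
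\[
\rho=4\,\E\, b_i(\omega)+3\sqrt{\E\norm{\nabla\ell_{\omega,i}}^2/n},
\qquad
\mu=\E\,\ell_{\omega,i}(y(\omega')).
\]

We use two classical facts. The Sudakov--Fernique inequality says that if centered Gaussian processes satisfy $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\sup X\le\E\sup Y$. The transport inequality of \citet{talagrand1996} says that a random vector $G$ with law $P$ can be coupled with $G'\sim N(0,I_n)$ so that $\E\norm{G-G'}^2\le2\,\mathrm{KL}(P\,\|\,N(0,I_n))$.

\begin{lemma}\label{lem:decouple}
Let $\tilde\omega=(\tilde\sigma,\tilde\xi)$ have the same law as $\omega$ and be coupled with it arbitrarily. For every $v>0$,
\[
\E\,[\ell_{\omega,i}(y(\tilde\omega))]_v\le\rho+\frac{4v\,I(\omega;\tilde\omega)}{n}.
\]
\end{lemma}

\begin{proof}
Put $h_i=[\ell_{\omega,i}(y(\tilde\omega))]_v$, $\epsilon_i=\sigma_i\tilde\sigma_i$, $X=\E\sum_ih_i$ and $I=I(\omega;\tilde\omega)$. By \eqref{eq:valid}, $h_i\le\epsilon_ih_i+2b_i(\tilde\omega)$. Let $\zeta$ be an independent standard Gaussian vector and let $G_i=\epsilon_i|\zeta_i|$. Then
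\[
X\le2n\,\E\, b_i(\omega)+\sqrt{\pi/2}\;\E\sum\nolimits_iG_ih_i .
\]
Given $\omega$, the divergence of the law of $G$ from $N(0,I_n)$ equals the divergence of the law of $\tilde\sigma$ from the uniform law. Its mean over $\omega$ is $I(\omega;\tilde\sigma)\le I$. Apply the transport inequality conditionally on $\omega$. On an extended probability space, this gives a standard Gaussian $G'$, independent of $\omega$, with $\E\norm{G-G'}^2\le2I$. Since $h_i^2\le vh_i$, Cauchy--Schwarz gives
\[
\E\sum\nolimits_i(G_i-G_i')h_i\le\sqrt{2IvX}.
\]
By Sudakov--Fernique, again applied conditionally on $\omega$,
\[
\E\sum_iG_i'h_i\le\E\sup_{y\in\B}\sum_iG_i'\,[\ell_{\omega,i}(y)]_v
\le\E\Bigl\lVert\sum_iG_i'\nabla\ell_{\omega,i}\Bigr\rVert
\le\sqrt{n\,\E\norm{\nabla\ell_{\omega,i}}^2}.
\]
Altogether $X\le n\rho/2+\sqrt{\pi IvX}\le n\rho/2+X/2+\pi vI/2$, which implies the claim.
\end{proof}

The next lemma is the key to all our generalization bounds.

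\begin{lemma}[superposition]\label{lem:super}
For every integer $k\ge1$, every $v>0$ and every $\gamma\in(0,1]$,
\[
\E\,[\ell_{\omega,i}(y(\omega))]_v\le k(2\rho-\mu+2\gamma)+\frac{4v\,d\log(3/\gamma)}{kn}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:decouple} to an independent pair and let $v\to\infty$. This gives $\E\,\ell_{\omega,i}(y(\omega'))_+\le\rho$, and hence
\begin{equation}\label{eq:neg}
\E\,\ell_{\omega,i}(y(\omega'))_-\le\rho-\mu .
\end{equation}

Let $\omega_1,\dots,\omega_k$ be independent copies of $\omega$. Fix a $\gamma$-net of $\B$ with at most $(3/\gamma)^d$ points, and let $Y$ be the net point nearest to $\frac1k\sum_jy(\omega_j)$, with ties broken by a fixed rule. Given $Y$, draw a conditionally independent copy $(\tilde\omega_1,\dots,\tilde\omega_k)$ of $(\omega_1,\dots,\omega_k)$. Unconditionally, the $\tilde\omega_j$ are again i.i.d.\ with the law of $\omega$.

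For independent $U_1,\dots,U_k$ and any $V$, we have $\sum_jI(V;U_j)\le I(V;U_1,\dots,U_k)$. Using this fact twice,
\begin{equation}\label{eq:info}
\sum_{j=1}^kI(\omega_1;\tilde\omega_j)\le I(\omega_1;\tilde\omega_1,\dots,\tilde\omega_k)\le I(\omega_1;Y)=\frac1k\sum_{j=1}^kI(\omega_j;Y)\le\frac{d\log(3/\gamma)}k .
\end{equation}
The second step is data processing, and the equality holds by symmetry.

Write $\ell=\ell_{\omega_1,i}$. The averages of the $y(\omega_j)$ and of the $y(\tilde\omega_j)$ are both within $\gamma$ of $Y$. As $\ell$ is affine and $1$-Lipschitz,
$\sum_j\ell(y(\omega_j))\le\sum_j\ell(y(\tilde\omega_j))+2k\gamma$.
Monotonicity and subadditivity of $[\cdot]_v$ now give the pointwise inequality
\[
[\ell(y(\omega_1))]_v\le\sum_{j=1}^k[\ell(y(\tilde\omega_j))]_v+\sum_{j=2}^k\ell(y(\omega_j))_-+2k\gamma .
\]
Take expectations. Bound the first sum by Lemma~\ref{lem:decouple} and \eqref{eq:info}, and the second by \eqref{eq:neg}.
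\end{proof}

\subsection{From risk to tangents}\label{sec:tangent}

By translating and rescaling, we assume from now on that $\beta=D=1$, $x^\star=0$ and $f(0;z)=0$. A convex $1$-smooth function $h$ with $\min h=h(0)=0$ satisfies the standard inequalities
\begin{gather}
\norm{\nabla h(x)-\nabla h(y)}^2\le\ip{\nabla h(x)-\nabla h(y)}{x-y},\label{eq:coco}\\
\norm{\nabla h(x)}^2\le2h(x),\qquad h(y)\le2h(x)+\norm{y-x}^2,\label{eq:self}
\end{gather}
as well as $\ip{\nabla h(x)}x\ge h(x)+\frac12\norm{\nabla h(x)}^2$. For $\eta\le1$, gradient steps are therefore nonexpansive and satisfy $\norm{x-\eta\nabla h(x)}^2\le\norm x^2-2\eta h(x)$. Hence both methods stay in $\B$, and
\begin{equation}\label{eq:energy}
\eta\sum_{t=1}^T\E[F_S(x_t)\mid S]\le\tfrac12 .
\end{equation}

Draw $2n$ independent examples $z_{i,\pm1}$ and let $S=(z_{i,\sigma_i})_{i\le n}$. Let $\xi$ be the index sequence of SGD, or a constant for GD. Let $x_t$ be the run determined by $\omega=(\sigma,\xi)$. Let $x_t'$ be the run with $\sigma_i$ flipped and the same $\xi$, and put $\Delta_t=x_t-x_t'$. The example $z_{i,-\sigma_i}$ is fresh for the first run and belongs to the sample of the second. By \eqref{eq:self},
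\begin{equation}\label{eq:risk}
\cR=\E f(x_{T+1};z_{i,-\sigma_i})\le2\,\E F_S(x_{T+1})+\E\norm{\Delta_{T+1}}^2 .
\end{equation}

To bound the last term we condition on the $2n$ examples. Let $F_t=\E F_S(x_t)$ and $\bar x_t=\E x_t$. For each $t$ we apply Section~\ref{sec:super} with
\[
y(\omega)=x_t,\qquad b_i(\omega)=f(x_t;z_{i,\sigma_i}),\qquad
\ell_{\omega,i}(y)=f(x_t';z_{i,-\sigma_i})+\ip{\nabla f(x_t';z_{i,-\sigma_i})}{y-x_t'} .
\]
Condition \eqref{eq:valid} holds by convexity, and $\norm{\nabla\ell_{\omega,i}}\le\norm{x_t'}\le1$. Flipping $\sigma_i$ preserves the joint law of $(\omega,i)$, so the parameters at time $t$ satisfy
\begin{equation}\label{eq:params}
\rho_t\le4F_t+3\sqrt{2F_t/n},\qquad\mu_t=F_t+\E\ip{\nabla F_S(x_t)}{\bar x_t-x_t}.
\end{equation}

Let $f,g$ be the value and gradient of $f(\cdot;z_{i,\sigma_i})$ at $x_t$, and let $f',g'$ be those of $f(\cdot;z_{i,-\sigma_i})$ at $x_t'$. The variables
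\[
A_t=f'+\ip{g'}{\Delta_t}=\ell_{\omega,i}(y(\omega)),\qquad A_t'=f-\ip g{\Delta_t}
\]
have the same law.

\begin{lemma}\label{lem:step}
Let $\tau\ge n\ge4$.
\begin{enumerate}[label=(\alph*),nosep]
\item GD satisfies $\norm{\Delta_{t+1}}^2-\norm{\Delta_t}^2\le\frac{2\eta}n(A_t+A_t')$.
\item Both methods satisfy $\E\norm{\Delta_{t+1}}^2-\E\norm{\Delta_t}^2\le\frac{4\eta}n(\E A_t+F_t)$.
\item Both methods satisfy $\E\norm{\Delta_{T+1}}^2\le24\tau/n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $-\ip{g-g'}{\Delta_t}=A_t+A_t'-f-f'$, and that $\norm{g-g'}^2\le4(f+f')$ by \eqref{eq:self}.

(a) Let $u$ be the difference between the gradients of $\frac1n\sum_{j\ne i}f(\cdot;z_{j,\sigma_j})$ at $x_t$ and at $x_t'$. Then $\Delta_{t+1}=\Delta_t-\eta u-\frac\eta n(g-g')$, so by \eqref{eq:coco},
\[
\norm{\Delta_{t+1}}^2-\norm{\Delta_t}^2\le-2\eta\norm u^2+2\eta^2\norm u^2+\frac{2\eta}n(A_t+A_t'-f-f')+\frac{8\eta^2}{n^2}(f+f').
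\]
The claim follows from $\eta\le1$ and $n\ge4$.

(b) For GD this follows from (a). For SGD the distance does not increase when $i_t\ne i$. When $i_t=i$, its square increases by
$-2\eta\ip{g-g'}{\Delta_t}+\eta^2\norm{g-g'}^2\le2\eta(A_t+A_t'+f+f')$.
This event has probability $1/n$ given $\sigma$, $i$ and the past, and $\E f=\E f'=F_t$.

(c) This is the usual stability argument. Let $M^2=\max_{t\le T+1}\E\norm{\Delta_t}^2$. Then $\E A_t\le F_t+\sqrt{2F_t}\,M$. By (b), \eqref{eq:energy} and Cauchy--Schwarz, $M^2\le\frac4n(1+\sqrt\tau M)$. Hence $M^2\le8/n+16\tau/n^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Consider GD first, and let $s_t=\max\{1,\eta t\}$. We claim that
\begin{equation}\label{eq:speed}
F_S(x_t)\le\frac1{2s_t},\qquad\norm{\nabla F_S(x_t)}\le\frac2{s_t}.
\end{equation}
Both bounds are clear when $s_t=1$. Otherwise, the first follows from \eqref{eq:energy}, because $F_S(x_t)$ is nonincreasing. The gradient norms are also nonincreasing, by nonexpansiveness. Summing the descent inequality $\frac\eta2\norm{\nabla F_S(x_j)}^2\le F_S(x_j)-F_S(x_{j+1})$ over $\lceil t/2\rceil\le j\le t$ gives $\frac{\eta t}4\norm{\nabla F_S(x_t)}^2\le\frac1{\eta t}$, which is the second.

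The training term in \eqref{eq:risk} is thus at most $1/\tau\le1/n$, which is dominated by both terms in the theorem. Lemma~\ref{lem:step}(c) gives the bound $C\tau/n^2$. For the other bound we may assume $\tau\le n^3$, since otherwise it is trivial.

By \eqref{eq:speed}, $\norm{\Delta_{t+1}-\Delta_t}\le4\eta/s_t$. Both vectors have norm at most $2$, so $\norm{\Delta_{t+1}}^2-\norm{\Delta_t}^2\le16\eta/s_t$. Combining this with Lemma~\ref{lem:step}(a), and setting $v_t=8n/s_t$,
\[
\norm{\Delta_{t+1}}^2-\norm{\Delta_t}^2\le\frac{2\eta}n[A_t+A_t']_{v_t}\le\frac{2\eta}n\bigl([A_t]_{v_t}+[A_t']_{v_t}\bigr).
\]
By \eqref{eq:params} and \eqref{eq:speed}, $\rho_t\le2/s_t+3/\sqrt{ns_t}$ and $\mu_t\ge-4/s_t$. Lemma~\ref{lem:super} with $\gamma=1/s_t$ gives
\[
\E[A_t]_{v_t}\le k\Bigl(\frac{10}{s_t}+\frac6{\sqrt{ns_t}}\Bigr)+\frac{32\,d\log(3s_t)}{k\,s_t}.
\]
We have $\sum_{t\le T}\eta/s_t\le1+\log\tau$ and $\sum_{t\le T}\eta/\sqrt{s_t}\le2\sqrt\tau$. As $n\le\tau\le n^3$, it follows that
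\[
\E\norm{\Delta_{T+1}}^2\le\frac{C\log^2n}n\Bigl(k\sqrt{\frac\tau n}+\frac dk\Bigr).
\]
Since $d^2n/\tau\ge1$, the choice $k=\lceil(d^2n/\tau)^{1/4}\rceil$ proves the theorem for GD.

Now let $x_t$ be SGD, and let $u_t$ be GD on the same sample with the same stepsize. Write $h=f(\cdot;z_{i_t})$ and split
\[
\nabla h(x_t)-\nabla F_S(u_t)=\bigl(\nabla h(x_t)-\nabla h(u_t)\bigr)+\bigl(\nabla h(u_t)-\nabla F_S(u_t)\bigr).
\]
Given $S$ and the past, the second part has mean zero and second moment at most $2F_S(u_t)$. By \eqref{eq:coco},
\[
\E\norm{x_{t+1}-u_{t+1}}^2\le\E\norm{x_t-u_t}^2-2\eta(1-\eta)\,\E\norm{\nabla h(x_t)-\nabla h(u_t)}^2+4\eta^2\,\E F_S(u_t).
\]
Summing and using \eqref{eq:energy} gives $\E\norm{x_{T+1}-u_{T+1}}^2\le2\eta$. By \eqref{eq:self}, $\E F(x_{T+1})\le2\,\E F(u_{T+1})+2\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:greedy}}

Theorem~1 of \citet{attia2025} states that on an instance with $\beta=D=1$, SGD with fresh examples and $\eta<2$ has expected excess risk at most $3/(\eta(2-\eta)t^{1-\eta/2})$ at its $t$-th iterate, for $t\ge2$. Applied to the uniform distribution on $S$, it gives
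\[
\E F_S(x_{T+1})\le3\eta^{-\eta/2}\tau^{\eta/2-1}\le4/\sqrt\tau .
\]
By \eqref{eq:risk} and Lemma~\ref{lem:step}(c), it remains to bound $\E\norm{\Delta_{T+1}}^2$ by the second term in the minimum.

Condition on the $2n$ examples, and let $V_t=\E\norm{x_t-\bar x_t}^2$. By \eqref{eq:self} and \eqref{eq:params},
\[
V_{t+1}\le\E\norm{x_{t+1}-\bar x_t}^2\le V_t+2\eta\mu_t .
\]
As $V_1=0$, we get $\sum_t\eta\mu_t\ge0$. By \eqref{eq:energy} and Cauchy--Schwarz, $\sum_t\eta\rho_t\le2+3\sqrt{\tau/n}$.

Convexity gives $f'\le\ip{g'}{x_t'}$, so $A_t\le\ip{g'}{x_t}\le\norm{g'}$. Hence, for every $v>0$,
\[
A_t\le[A_t]_v+\frac{(A_t)_+^2}{4v}\le[A_t]_v+\frac{f'}{2v}.
\]
Apply Lemma~\ref{lem:super} with $\gamma=1/\tau$ and put $H=d\log(3\tau)$. Then
\[
\sum_{t=1}^T\eta\,\E A_t\le12k\sqrt{\frac\tau n}+\frac{4v\tau H}{kn}+\frac1{4v}.
\]
With the best $v$ and $k=\lceil H^{1/3}\rceil$, the right-hand side is at most $26H^{1/3}\sqrt{\tau/n}$. Lemma~\ref{lem:step}(b) and \eqref{eq:energy} complete the proof. \qed

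\subsection{An embedding of samples}

Let $Z=[n^2]$. In this subsection and the next, $S$ and $S'$ denote $n$-element subsets of $Z$.

\begin{lemma}\label{lem:embed}
Let $n\ge C$, and let $1\le R\le n$ be a power of two. There are a family $\cG$ containing at least half of the $n$-subsets of $Z$, a dimension $d'\le Cn^{3/2}R^{-1/2}\log^6n$, and vectors $y_S,w_{S,z}\in\R^{d'}$ for $S\in\cG$ and $z\in S$, such that $\norm{y_S}\le1$, $\norm{w_{S,z}}\le L:=C\sqrt R\log n$, and for all $S,S'\in\cG$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\ip{w_{S,z}}{y_{S'}}\le0$ if $z\in S\cap S'$;
\item $\sum_{z\in S}\ip{w_{S,z}}{y_{S'}}\ge\mathbf 1[S'\ne S]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the powers of two in $[R,8n]$ \emph{scales}, and let $J=O(\log n)$ be their number. Let $\Lambda=\lceil C_0\log n\rceil$ for a large constant $C_0$. For a scale $B$ put
\[
q=\lceil\sqrt{n/B}\,\rceil,\qquad m=\Lambda q^2,\qquad M=(200J)^2\Lambda^3q^2,\qquad\alpha=\sqrt{\Lambda/M}.
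\]

\emph{Random choices.} At each scale $B$ we draw independently:
\begin{itemize}[nosep]
\item $\Lambda B$ \emph{windows} $U\subseteq Z$, each containing each element independently with probability $1/B$;
\item a uniform coloring $\chi\colon Z\to\{1,\dots,q\}$;
\item a uniform vector $u_s\in\{\pm M^{-1/2}\}^M$ for every $s\subseteq Z$.
\end{itemize}
Call $S$ \emph{good} if the following hold at every scale.
\begin{enumerate}[label=(G\arabic*),nosep,leftmargin=*]
\item For every window $U$, each color occurs at most $\Lambda q$ times in $S\cap U$. In particular $|S\cap U|\le m$.
\item Every element of $Z$ lies in at most $2\Lambda$ windows.
\item For every $S'\ne S$ with $r=|S\triangle S'|\le B/2$, at least $\Lambda r/8$ windows meet $S\triangle S'$ in exactly one element, and this element belongs to $S$.
\item For every window $U$, with $s=S\cap U$, every $z\in s$ and every $s'\notin\{s,s\setminus\{z\}\}$, we have $|\ip{u_{s\setminus\{z\}}}{u_{s'}}|\le\alpha\sqrt{|s\triangle s'|}$.
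\end{enumerate}

Fix $S$. The counts in (G1) and (G2) are binomial with means at most $q$ and $\Lambda$, so each violates its bound with probability $e^{-\Omega(\Lambda)}$. A window qualifies in (G3) with probability $\frac r{2B}(1-1/B)^{r-1}\ge\frac r{4B}$. By the Chernoff bound, (G3) fails for a given $S'$ with probability at most $e^{-\Lambda r/32}$. By Hoeffding's inequality, (G4) fails for a given $s'$ at distance $r$ from $s$ with probability at most $2e^{-\Lambda r/2}$. At most $n^{2r}$ sets are at distance $r$ from a given set. For large $C_0$, a union bound shows that $S$ is good with probability at least $1/2$. Fix an outcome in which at least half of the sets are good, and let $\cG$ be the family of good sets.

\emph{One window.} The square root of a Euclidean metric embeds isometrically in Hilbert space \citep{schoenberg1938}. Apply this to the indicator vectors of the subsets of $Z$ of size at most $m$. By \citet{jl1984}, any $N$ points of Hilbert space can be mapped to dimension $O(\log N)$ so that squared distances are multiplied by factors in $[1,2]$. We obtain vectors $a_s$ of dimension $O(m\log n)$, with $a_\emptyset=0$, such that
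\[
\sqrt{|s\triangle s'|}\le\norm{a_s-a_{s'}}^2\le2\sqrt{|s\triangle s'|}\qquad(|s|,|s'|\le m).
\]
The \emph{bucket} of $s$ is $h(s)=\sum_{z\in s}\chi(z)\bmod(q+1)$. With $e_0,\dots,e_q$ the standard basis of $\R^{q+1}$, define for $|s|\le m$ and $z\in s$
\begin{align*}
\phi(s)&=e_{h(s)}\otimes\bigl(u_s,\ 1,\ m^{-1/4}a_s,\ m^{-1/2}\norm{a_s}^2\bigr),\\
\psi(s,z)&=e_{h(s\setminus\{z\})}\otimes\bigl(u_{s\setminus\{z\}},\ -\alpha\norm{a_s}^2,\ 2\alpha m^{1/4}a_s,\ -\alpha m^{1/2}\bigr).
\end{align*}
Then $\norm{\phi(s)}^2\le8$, $\norm{\psi(s,z)}^2\le1+13\alpha^2m\le2$, and
\begin{equation}\label{eq:inner}
\ip{\psi(s,z)}{\phi(s')}=\mathbf 1\bigl[h(s')=h(s\setminus\{z\})\bigr]\,\bigl(\ip{u_{s\setminus\{z\}}}{u_{s'}}-\alpha\norm{a_s-a_{s'}}^2\bigr).
\end{equation}

Let $s=S\cap U$ and $s'=S'\cap U$, where $S,S'\in\cG$. If $s'=s$, then \eqref{eq:inner} is zero, because $\chi(z)\not\equiv0\pmod{q+1}$. If $s'=s\setminus\{z\}$, it is at least $1-2\alpha$. In all other cases it lies in $[-3\alpha\sqrt{|s\triangle s'|},\,0]$, by (G4). In particular,
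\begin{equation}\label{eq:sign}
\ip{\psi(s,z)}{\phi(s')}\le0\qquad\text{if }z\in s\cap s'.
\end{equation}
For given $s$ and $s'$, the indicator in \eqref{eq:inner} is nonzero only for $z$ of one color. By (G1) there are at most $\Lambda q$ such elements. Since $3\alpha\Lambda q\le1/(64J)$,
\begin{equation}\label{eq:window}
\sum_{z\in s}\ip{\psi(s,z)}{\phi(s')}\ge\mathbf 1\bigl[s'=s\setminus\{z\}\text{ for some }z\in s\bigr]-\frac{\sqrt{|s\triangle s'|}}{64J}.
\end{equation}

\emph{All windows.} Our vectors have one block for each window $U$ of each scale $B$. The block of $y_S$ is $\phi(S\cap U)/\sqrt{8\Lambda BJ}$. The block of $w_{S,z}$ is $32\sqrt{8RJ/\Lambda}\;\psi(S\cap U,z)$ if $z\in U$, and zero otherwise. Then $\norm{y_S}\le1$, and $\norm{w_{S,z}}\le182J\sqrt R$ by (G2). A block has dimension $O(q^3\log^5n)$, and $q\le4\sqrt{n/B}$. So scale $B$ uses $O(n^{3/2}B^{-1/2}\log^6n)$ coordinates, and the bound on $d'$ follows by summing a geometric series.

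Property (a) follows from \eqref{eq:sign}, and the case $S'=S$ of (b) follows from \eqref{eq:window}. Now let $r=|S\triangle S'|>0$, and let $r_U=|(S\triangle S')\cap U|$. Let $N_B$ be the number of windows of scale $B$ for which the indicator in \eqref{eq:window} equals one. Then
\begin{equation}\label{eq:total}
\sum_{z\in S}\ip{w_{S,z}}{y_{S'}}\ge\frac{32\sqrt R}\Lambda\sum_B\frac1{\sqrt B}\Bigl(N_B-\frac1{64J}\sum_{U\text{ of scale }B}\sqrt{r_U}\Bigr).
\end{equation}
Put $\kappa=\min\{r/\sqrt R,\sqrt r\}\ge1/\sqrt R$. At each scale, (G2) gives $\sum_Ur_U\le2\Lambda r$. Using $\sqrt{r_U}\le r_U$ and Cauchy--Schwarz,
\[
\sum\nolimits_U\sqrt{r_U}\le2\Lambda\min\{r,\sqrt{Br}\}\le2\Lambda\kappa\sqrt B .
\]
The negative terms in the sum over $B$ therefore total at most $\Lambda\kappa/32$. Let $B^*$ be the smallest scale that is at least $2r$. It exists because $r\le2n$, and $B^*\le\max\{R,4r\}$. By (G3), $N_{B^*}/\sqrt{B^*}\ge\Lambda\kappa/16$. Hence \eqref{eq:total} is at least $\sqrt R\,\kappa\ge1$.
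\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Choose unit vectors $c_S$, for $S\in\cG$, with pairwise inner products at most $1/2$. Random sign vectors achieve this in dimension $O(n\log n)$. Let $\mathcal Z$ be uniform on $Z$, and define
\[
p_S=(1,y_S,c_S),\qquad K_z=\cone\{p_S:S\in\cG,\ z\in S\},\qquad f(x;z)=\tfrac12\dist(x,K_z)^2,
\]
where $\cone\emptyset=\{0\}$. These losses are convex, $1$-smooth and minimized at $0$. We initialize at $x_1=(1,0,0)$.

The total dimension is at most $C_1n^{3/2}R^{-1/2}\log^6n$ for a constant $C_1$. Take the smallest power of two $R\ge1$ for which this is at most $d$, and pad with zeros. The assumption on $d$ ensures $R\le n$, and
\begin{equation}\label{eq:L}
L\le C\bigl(1+n^{3/2}/d\bigr)\log^7n .
\end{equation}

\begin{lemma}\label{lem:rigid}
Let $S\in\cG$. Suppose that $\ip x{p_S}\ge1$ and $\delta:=\frac1n\sum_{z\in S}\dist(x,K_z)\le1/(500nL)$. Then $\norm{x-\theta p_S}\le0.01$ for some $\theta\ge0.32$. Moreover, every point within distance $0.01$ of $\theta p_S$ has distance at least $1/8$ from $K_z$, for every $z\notin S$.
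\end{lemma}

\begin{proof}
Some $K_z$ contains a point $\hat x$ with $\norm{x-\hat x}\le\delta$. Write $\hat x=\sum_{S'\in\cG}\theta_{S'}p_{S'}$ with $\theta_{S'}\ge0$. By Lemma~\ref{lem:embed}(a), the functional $(0,w_{S,z},0)$ is nonpositive on $K_z$. So by Lemma~\ref{lem:embed}(b),
\[
\sum_{S'\ne S}\theta_{S'}\le\sum_{z\in S}\ip{(0,w_{S,z},0)}{\hat x}\le L\sum_{z\in S}\dist(\hat x,K_z)\le2nL\delta .
\]
As $\norm{p_{S'}}\le\sqrt3$, we get $\norm{x-\theta_Sp_S}\le5nL\delta\le0.01$. Then $1\le\ip x{p_S}\le3\theta_S+0.01\sqrt3$, so $\theta_S\ge0.32$.

For $z\notin S$, the functional $(-\frac12,0,c_S)$ is nonpositive on $K_z$. It has norm $\sqrt5/2$ and takes the value $\theta_S/2$ at $\theta_Sp_S$. Hence $\dist(\theta_Sp_S,K_z)\ge\theta_S/\sqrt5\ge0.14$.
\end{proof}

With probability at least $1/2$ the $n$ examples are distinct, and they then form a uniform $n$-subset. So with probability at least $1/4$ the sample is a set $S\in\cG$. Condition on such a sample.

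For $z\in S$, the gradient $\nabla f(x;z)$ is $x$ minus its projection onto the cone $K_z$. It therefore has nonpositive inner product with $p_S\in K_z$. It follows that $\ip{x_t}{p_S}\ge\ip{x_1}{p_S}=1$ for all $t$.

By \eqref{eq:energy} and Markov's inequality, with probability at least $1/2$ some $t\le T$ has $F_S(x_t)\le1/\tau$. For this $t$, the average distance from $x_t$ to the training cones is at most $\sqrt{2/\tau}$. By \eqref{eq:L} and the assumption on $\tau$, Lemma~\ref{lem:rigid} applies to $x_t$.

All later steps are nonexpansive and fix $\theta p_S$, so also $\norm{x_{T+1}-\theta p_S}\le0.01$. At least half of $Z$ lies outside $S$, hence $F(x_{T+1})\ge\frac12\cdot\frac12\cdot\frac1{64}=2^{-8}$. This happens with overall probability at least $1/8$. \qed

\appendix

\section{Proof of Theorem~\ref{thm:erm}}\label{app:erm}

\paragraph{Upper bound.}
Use the $2n$ examples and the signs $\sigma$ of Section~\ref{sec:tangent}. Let $\sigma^i$ be $\sigma$ with its $i$-th sign flipped, and let $x(\sigma)$ be the regularized minimizer. Put $x=x(\sigma)$ and $x'=x(\sigma^i)$. The expected gap equals $\E[f(x;z_{i,-\sigma_i})-f(x';z_{i,-\sigma_i})]$, which is at most $\E\norm{x-x'}$. We bound this distance conditionally on the $2n$ examples.

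By optimality, there are subgradients $g_j(\sigma)$ of $f(\cdot;z_{j,\sigma_j})$ at $x(\sigma)$ such that
\begin{equation}\label{eq:kkt}
\Bigl\langle\frac1n\sum\nolimits_jg_j(\sigma)+\lambda x(\sigma),\ y-x(\sigma)\Bigr\rangle\ge0\qquad(y\in\B).
\end{equation}
Add these inequalities for $(\sigma,x')$ and $(\sigma^i,x)$, and drop the terms $j\ne i$ by monotonicity of subgradients. By symmetry,
\begin{equation}\label{eq:ermstab}
\lambda n\,\E\norm{x-x'}^2\le2\,\E\ip{g_i(\sigma^i)}{x-x'}.
\end{equation}

Training losses need not be small here, so we subtract average tangents. Let
\[
P_{\sigma,i}(y)=f(x(\sigma);z_{i,\sigma_i})+\ip{g_i(\sigma)}{y-x(\sigma)} .
\]
For $s=\pm1$, let $\bar P_{i,s}$ be the average of $P_{\sigma,i}$ over all $\sigma$ with $\sigma_i=s$. It is a $1$-Lipschitz affine minorant of $f(\cdot;z_{i,s})$, and it is within $4$ of that function on $\B$. The signs are independent with mean zero and $\norm x\le1$, so
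\begin{equation}\label{eq:linear}
\bigl|\E[\bar P_{i,\sigma_i}(x)-\bar P_{i,-\sigma_i}(x)]\bigr|\le\E\Bigl\lVert\frac1n\sum_j\sigma_j(\nabla\bar P_{j,1}-\nabla\bar P_{j,-1})\Bigr\rVert\le\frac2{\sqrt n}.
\end{equation}

Apply Section~\ref{sec:super} with $y(\sigma)=x(\sigma)$ and
\[
\ell_{\sigma,i}=\tfrac12\bigl(P_{\sigma^i,i}-\bar P_{i,-\sigma_i}\bigr),\qquad
b_i(\sigma)=\tfrac12\bigl(f(x(\sigma);z_{i,\sigma_i})-\bar P_{i,\sigma_i}(x(\sigma))\bigr)\ge0 .
\]
Condition \eqref{eq:valid} holds by convexity. Also $\mu=0$, $\norm{\nabla\ell_{\sigma,i}}\le1$, and $\ell_{\sigma,i}\le2$ on $\B$. For an independent copy $\sigma'$, inequality \eqref{eq:kkt} gives
\[
\tfrac12\E[\bar P_{i,1}(x)+\bar P_{i,-1}(x)]=\E P_{\sigma',i}(x)\ge\E F_S(x)+\lambda\,\E\ip{x(\sigma')}{x(\sigma')-x}\ge\E F_S(x).
\]
With \eqref{eq:linear} this yields $\E\,b_i(\sigma)\le1/(2\sqrt n)$, so $\rho\le5/\sqrt n$. Lemma~\ref{lem:super} with $v=2$, $\gamma=n^{-1/2}$ and $k=\lceil(d\log n)^{1/2}n^{-1/4}\rceil$ now gives
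\[
\E\,\ell_{\sigma,i}(x)\le C(d\log n)^{1/2}n^{-3/4}.
\]
Finally,
\[
\ip{g_i(\sigma^i)}{x-x'}=2\ell_{\sigma,i}(x)-2b_i(\sigma^i)+\bar P_{i,-\sigma_i}(x)-\bar P_{i,-\sigma_i}(x').
\]
Since $\E\bar P_{i,-\sigma_i}(x')=\E\bar P_{i,\sigma_i}(x)$, the last difference has mean at most $2/\sqrt n$ by \eqref{eq:linear}. Substituting into \eqref{eq:ermstab} and taking square roots proves the bound.

\paragraph{Lower bound.}
Take the cones and the point $x_1$ of Section~\ref{sec:lower}, and the losses $f(x;z)=\dist(x_1+x,K_z)$. The regularized objective equals $\lambda/2$ at $-x_1$. Its unconstrained minimizer therefore lies in $\B$, equals $x_S$, and satisfies $F_S(x_S)\le\lambda/2$.

With probability at least $1/4$ the sample is a set $S\in\cG$. Then $F_S$ is nonincreasing in the direction $p_S$, so optimality gives $\ip{x_S}{p_S}\ge0$. By \eqref{eq:L} and the assumption on $\lambda$, Lemma~\ref{lem:rigid} applies to $x_1+x_S$ and gives $F(x_S)\ge1/16$. The expected gap is thus at least $1/64-\lambda/2\ge1/100$. \qed

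\end{document}
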